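# Early Stopped Least Squares: The Risk Curve and Its Fluctuations for Every Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heckel and Yilmaz explained epoch-wise double descent in linear regression by approximating the risk of early stopped gradient descent with a sum of U-shaped curves. Their bound requires far fewer features than examples. It also deteriorates with the ratio of the feature scales, the very quantity that produces double descent. We remove both restrictions. For Gaussian features of any dimension and covariance, and under only a stability condition on the stepsizes, we show that i) the risk follows an explicit superposition of per-feature curves, with an error of optimal order, up to and beyond the interpolation threshold, and ii) unless it is degenerate, the error is approximately Gaussian in total variation, with an explicit variance. Both bounds are non-asymptotic, have numerical constants, and contain no logarithms.

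## 1 Introduction

The test error of a model trained by gradient descent need not be U-shaped in the training time. It can fall, rise, and fall again. Comparing two of its local minima requires knowing the risk to better than a constant factor, and knowing how much it varies between training sets.

Heckel and Yilmaz [HY20] studied this question for least squares with $n$ examples and $d$ independent Gaussian features. Let $\lambda_i\le1$ be the variance of the $i$-th feature times its stepsize, $\beta_i$ its coefficient times its standard deviation, and $\sigma^2$ the noise variance. Their Theorem 1 approximates the risk after $t$ iterations by
$$\bar R(t)=\sigma^2+\sum_{i=1}^d\Big[\beta_i^2(1-\lambda_i)^{2t}+\frac{\sigma^2}{n}\big(1-(1-\lambda_i)^t\big)^2\Big].$$
With the prefactor from its proof, the stated error is of order
$$\frac{\max_i\lambda_i^2}{\min_i\lambda_i^2}\,\frac dn\Big(\sum_{i=1}^d\beta_i^2+\frac dn\sigma^2\log d\Big)+\frac{\sigma^2\sqrt d}{n}.\tag{1}$$
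This bound is weakest when the features are learned at very different times, and it is uninformative unless $d\ll n$. In this paper we strengthen that theorem. We do not address the bound for two-layer networks in [HY20].

### 1.1 Contributions

- First, we bound the distance of the realized risk from a deterministic curve $R^\star(t)$, with no assumption on the dimension, the eigenvalue decay, the coefficients, or the noise level (Theorem 1). At bounded signal-to-noise ratio, the relative error of the excess risk is $O(\sqrt{1/D_t+1/(n-D_t)})$, where $D_t$ counts the degrees of freedom fitted by time $t$.
- Second, we return to $\bar R$. We remove the condition number and the logarithm from (1), replace $d$ by an effective dimension, and supply a term that is missing from (1) (Corollary 1).
- Third, we determine the distribution of the error through a quantitative central limit theorem (Theorem 2). It shows that Theorem 1 is sharp on every instance of a large class.

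### 1.2 Related works

Asymptotic risk curves of gradient flow for $d$ proportional to $n$ were derived by Ali, Kolter and Tibshirani [AKT19] and, as double contour integrals, by Bodin and Macris [BM22]. See [SKD26] for general continuous spectral filters. Our $R^\star$ is the finite-sample, discrete-time form of such expressions, and we do not claim the expression as new. Li, Xie and Wang [LXW21] proved central limit theorems for the risk of the minimum norm estimator in the proportional regime.

For ridge regression, dimension-free approximations are due to Cheng and Montanari [CM24] and Misiakiewicz and Saeed [MS24]. They allow non-Gaussian features, but their errors contain logarithms and powers of effective-rank or inverse-regularization parameters. For gradient methods, [LGSL24] gives asymptotically exact curves under power-law decay. Kim et al. [KFB+26] determine the risk of gradient descent up to constant factors, at bounded signal-to-noise ratio and when a critical index is at most a small fraction of $n$.

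The recent preprint of Cheng [Che26] concerns dimension-free laws for the risk of spectral filters. We did not have access to its statements and cannot compare with them, so we claim no priority for the existence of a dimension-free approximation. Our contributions are the optimal error for every covariance and the law of that error.

Our proofs use moment estimates by integration by parts, in the style of He, Knowles and Rosenthal [HKR18]. We also use the Helffer–Sjöstrand formula, a splitting argument from randomized linear algebra [HMT11], and Stein's method for Gaussian functionals [NP12].

## 2 The risk curve of early stopped gradient descent

### 2.1 Data model and risk

Let $y=\langle x,\theta^*\rangle+z$, with independent $x\sim\mathcal N(0,\Sigma)$ and $z\sim\mathcal N(0,\sigma^2)$. The covariance $\Sigma\in\mathbb R^{d\times d}$ is positive definite and need not be diagonal. The risk is
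$$R(\theta)=\sigma^2+\|\Sigma^{1/2}(\theta-\theta^*)\|^2.$$
Throughout, $c$ and $C$ are positive numerical constants that may change between occurrences. We write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

### 2.2 Early stopped estimate

Let $\mathbf X$ and $\mathbf y$ hold $n$ iid examples, scaled by $1/\sqrt n$. Gradient descent with feature-wise stepsizes $\eta_i>0$ is
$$\theta^0=0,\qquad \theta^{t+1}=\theta^t-\operatorname{diag}(\eta)\mathbf X^T(\mathbf X\theta^t-\mathbf y).$$
Write $\Sigma^{1/2}\operatorname{diag}(\eta)\Sigma^{1/2}=O\operatorname{diag}(\lambda_1,\dots,\lambda_d)O^T$ with $O$ orthogonal, and let $(\beta_1,\dots,\beta_d)^T=O^T\Sigma^{1/2}\theta^*$. For diagonal $\Sigma$ these are the quantities from the introduction. We assume that
$$\sqrt{\max_i\lambda_i}+\sqrt{\frac1n\sum_i\lambda_i}\le\frac43.\tag{2}$$
This condition keeps the iterations stable with high probability. It holds, for example, if $\lambda_i\le 1$ and $d\le n/9$.

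### 2.3 Risk of the early stopped estimate

For $w>0$, let $\kappa(w)$ be the positive solution of
$$\frac w\kappa+\frac1n\sum_i\frac{\lambda_i}{\lambda_i+\kappa}=1.\tag{3}$$
Define probability measures $\mu_i$ on $[0,\infty)$, and a measure $\rho$, by
$$\int\frac{w}{x+w}\,\mu_i(dx)=\frac{\kappa(w)}{\lambda_i+\kappa(w)},\qquad \rho(dx)=\frac1n\sum_i\lambda_i\,x\,\mu_i(dx).$$
With $p_t(x)=(1-x)^t$, our risk expression is
$$R^\star(t)=\sigma^2+\sum_{i=1}^d\Big[\beta_i^2\Big(\int p_t\,d\mu_i\Big)^2+\frac{\sigma^2}{n}\int\frac{\lambda_i}{x}(1-p_t(x))^2\mu_i(dx)+\beta_i^2\int\Big(\int p_t[x,y]\,\mu_i(dy)\Big)^2\rho(dx)\Big].\tag{4}$$
To state its accuracy, let $\kappa_t=\kappa(1/t)$ and
$$D_t=\sum_{i=1}^d\frac{\lambda_i^2}{(\lambda_i+\kappa_t)^2},\qquad N_t=n-D_t,\qquad S_t=\sigma^2+\sum_{i=1}^d\frac{\kappa_t^2\beta_i^2}{(\lambda_i+\kappa_t)^2},\qquad \epsilon_t=\frac{\sqrt{nS_t}}{N_t}.$$
We always have $N_t>0$ and $S_t\le\mathbb E y^2$.

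**Theorem 1.** *Suppose that (2) holds. For every $t\ge1$ and $1\le q\le cN_t$, with probability at least $1-Ce^{-q}$,*
$$|R(\theta^t)-R^\star(t)|\le C\Big(\epsilon_t\sqrt{q\,(R^\star(t)-\sigma^2)}+q\,\epsilon_t^2\Big).$$

Replacing $q$ by $q+2\log t$ makes the bound simultaneous over all admissible $t$. It then also covers data-dependent stopping times.

**Relative error:** We show in Appendix A.2 that $R^\star(t)-\sigma^2\ge c\sigma^2D_t/N_t$. The relative error of the excess risk is therefore at most
$$C\sqrt{q\,\frac{S_t}{\sigma^2}\Big(\frac1{D_t}+\frac1{N_t}\Big)}$$
whenever this number is below one. Neither $D_t$ nor $N_t$ needs to be proportional to $n$. For example, if $d=n$ and all $\lambda_i=1/4$, then $N_t\asymp n/\sqrt t$. The theorem then follows the growth of the risk at the interpolation threshold for all $t\ll n^2$.

**Accuracy of the simpler expression $\bar R$:** Let
$$d_{\rm eff}=\sum_{i=1}^d\min(1,t\lambda_i)\le d,\qquad b_t=\sum_{i=1}^d\frac{\beta_i^2}{(1+t\lambda_i)^2}.$$

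**Corollary 1.** *Suppose that all $\lambda_i\le1$ and that $d_{\rm eff}\le n/9$. For $1\le q\le cn$, with probability at least $1-Ce^{-q}$,*
$$|R(\theta^t)-\bar R(t)|\le C\Big(\frac{d_{\rm eff}}n\Big(b_t+\frac{d_{\rm eff}}n\sigma^2\Big)+\sqrt{\frac{q(\sigma^2+b_t)(\bar R(t)-\sigma^2)}{n}}+\frac{q(\sigma^2+b_t)}n\Big).$$

A term of order $n^{-1/2}$ is necessary. Take $t=1$, $\sigma=0$, $\lambda_i=1/2$, $\sum_i\beta_i^2=1$, and $d$ fixed. By the classical central limit theorem, $\sqrt n(R(\theta^1)-\bar R(1))$ converges to $\mathcal N(0,1/2)$, whereas (1) is $O(1/n)$. The discrepancy arises because the proof of [HY20, Lemma 1] bounds the squared distance between two iterates rather than the difference of their risks.

**Intuition for the risk expression (4):** In a finite sample, the $i$-th feature is spread over many eigenvectors of the empirical covariance. It is thus learned at a range of speeds, distributed according to $\mu_i$. If $\mu_i$ is replaced by a point mass at $\lambda_i$, the first two terms in the bracket become the U-shaped curve of [HY20]. The third term arises because the part of a feature that has not yet been fitted acts as noise for the others.

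## 3 Fluctuations around the risk curve

We first describe the variance. The functions $\kappa(w)$ and $B_i(w)=\kappa(w)/(\lambda_i+\kappa(w))$ extend analytically to $\mathbb C\setminus[-2,0]$. Below, the subscripts $1,2,3,4,u$ stand for complex arguments $w_1,\dots,w_4,u$. Let
$$k_{12}=\kappa[w_1,w_2],\qquad A_{12}=\sigma^2+\sum_{i=1}^d\beta_i^2B_i(w_1)B_i(w_2),\qquad L_{123}=\sum_{i=1}^d\lambda_i\beta_i^2B_i(w_1)B_i(w_2)B_i(w_3).$$
Let $\Theta_{u24}$ be the divided difference of $w\mapsto\kappa(u)\kappa(w)(\kappa[u,w]-1)$ at $(w_2,w_4)$. Let $\partial_{13}$ denote the divided difference in $u$ at $(w_1,w_3)$. Define
$$\Psi=k_{34}L_{134}\,\partial_{13}\big\{(k_{2u}+k_{12})A_{2u}\big\}+A_{13}\,\partial_{13}\big\{k_{4u}(k_{2u}+k_{12})L_{24u}+A_{24}\Theta_{u24}\big\},$$
$$v_t^2=\frac2n\oint\!\oint\!\oint\!\oint\Psi\,\prod_{j=1}^4\frac{(1+w_j)^t\,dw_j}{2\pi i\,w_j},\tag{5}$$
where the integrals run over the circles $|w_j|=3$. Finally, let
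$$M_t^2=S_t-\sigma^2+S_t\frac{D_t+1}{N_t},\qquad \tilde D_t=\sum_{i=1}^d\frac{\lambda_i^4}{(\lambda_i+\kappa_t)^4}.$$

**Theorem 2.** *Suppose that (2) holds and that $N_t\ge C$. Then*
$$v_t^2\ge c\,\sigma^4\frac{n\tilde D_t}{N_t^3}-C\epsilon_t^3M_t.$$
*Moreover, whenever $v_t^2>0$,*
$$d_{\rm TV}\big(R(\theta^t),\ \mathcal N(R^\star(t),v_t^2)\big)\le C\,\frac{\epsilon_t^3M_t}{v_t^2}.$$

**Sharpness of Theorem 1:** Suppose that $\tilde D_t\gtrsim D_t$ and $S_t-\sigma^2\lesssim\sigma^2D_t/n$, with $\sigma>0$ and with $D_t$ and $N_t$ large. Then Theorem 2 gives
$$v_t\asymp\epsilon_t\sqrt{R^\star(t)-\sigma^2},\qquad d_{\rm TV}\lesssim\sqrt{1/D_t+1/N_t}.$$
On each such instance, no deterministic prediction of the risk is more accurate than Theorem 1 by more than a constant factor.

Hölder's inequality and (3) give $\tilde D_t\ge D_t^3/n^2$. Hence the two conditions hold for every covariance once $D_t\gtrsim n$ and the signal-to-noise ratio is bounded. They also hold for $d<n$ and large $t$.

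## A Proof of Theorem 1

We write gradient descent as a mixture of ridge estimators with complex penalties and control those estimators. We may assume that $N_t$ exceeds a large constant.

### A.1 Preliminaries

**Noise as a feature:** Set $\lambda_0=0$, $\beta_0=\sigma$, $\beta=(\beta_0,\dots,\beta_d)^T$, and $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_d)$. Let $Z=[z_0,\dots,z_d]$ consist of the standardized noise followed by $\mathbf X\Sigma^{-1/2}O$. Its entries are iid $\mathcal N(0,1/n)$. With $K=Z\Lambda Z^T$ and $g_t(x)=(1-p_t(x))/x$,
$$R(\theta^t)=\|(I-\Lambda Z^TZ)^t\beta\|^2=\|\beta-\Lambda Z^Tg_t(K)Z\beta\|^2.\tag{6}$$

**Resolvents:** For $w\in\mathbb C\setminus(-\infty,0]$, define
$$G=(K+w)^{-1},\quad F=\Lambda Z^TG,\quad P=I-FZ,\quad H=P\Lambda,\quad \hat m=\tfrac1n\operatorname{tr}G,\quad \hat h=\tfrac1n\operatorname{tr}H.$$
A subscript indicates the value of $w$ when needed. Transposes do not conjugate, so $G$ and $H$ are symmetric. The deterministic counterparts are
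$$m=1/\kappa,\qquad B=(I+m\Lambda)^{-1}=\operatorname{diag}(B_i),\qquad \bar H=B\Lambda,\qquad h=\tfrac1n\operatorname{tr}\bar H=\kappa-w.$$

We use the following form of the Marchenko–Pastur theorem [SB95]. There is a probability measure $\mu$ on $[0,\infty)$ with $m(w)=\int(x+w)^{-1}\mu(dx)$. It is the limiting spectral distribution of $K$ when $n$ is replaced by $jn$, each $\lambda_i$ is repeated $j$ times, and $j\to\infty$. For nonreal $w$, $m(w)$ is the only solution of
$$\frac1m=w+\frac1n\sum_i\frac{\lambda_i}{1+\lambda_im}\tag{7}$$
with $\operatorname{Im}m\cdot\operatorname{Im}w<0$.

The function $w(1+\lambda_im(w))$ preserves the upper half-plane, is positive for $w>0$, and is asymptotic to $w$. Its reciprocal is therefore the Stieltjes transform of a probability measure, which is $\mu_i$. Equation (3) says that
$$\sum_ix\,\mu_i(dx)=nx\,\mu(dx).\tag{8}$$

Let $J=PB^{-1}$ and $Q=I-J=FZ-mH$. Then $H=J\bar H$. The resolvent identity gives $H[w_1,w_2]=F_1F_2^T$. We set
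$$\hat\tau_{12}=\tfrac1n\operatorname{tr}(F_1^TF_2)=\hat h[w_1,w_2],\qquad \tau_{12}=h[w_1,w_2]=k_{12}-1=\int\frac{\rho(dx)}{(x+w_1)(x+w_2)}.$$

**Reference scale:** Let $s=\kappa_tN_t/n$ and $N=ns/\kappa(s)$. By (3),
$$N_t=\frac{n}{t\kappa_t}+\sum_i\frac{\lambda_i\kappa_t}{(\lambda_i+\kappa_t)^2}.\tag{9}$$
Thus $1/t\le s\le\kappa_t\le 1+\operatorname{tr}\Lambda/n<3$. The inverse of $\kappa(\cdot)$ is convex, with derivative $N_t/n$ at $\kappa_t$. Consequently,
$$\kappa_t\le\kappa(s)\le2\kappa_t,\qquad \frac{N_t}2\le N\le N_t,\qquad \sum_i\frac{\lambda_i\kappa(s)}{(\lambda_i+\kappa(s))^2}\le4N.\tag{10}$$
We measure the distance of a nonreal $w$ from this scale by
$$\ell(w)=\frac{(s+|w|)^2}{s\,|\operatorname{Im}w|}.$$

Dividing $\Lambda$, $w$, and $s$ by $\kappa(s)$ leaves $P,B,Q,\tau,\ell,N$ unchanged. In these *normalized units*, $\kappa(s)=1$ and $N=ns$. With $\pi_i=\lambda_i/(1+\lambda_i)$ and $\omega_i=\lambda_i/(1+\lambda_i)^2$, we have
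$$\sum_i\pi_i=n-N,\qquad\sum_i\omega_i\le4N.\tag{11}$$

**Moment notation:** Let $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\delta=\sqrt{q/N}$. For a deterministic $Y$, which may contain powers of $\delta$, we write $X\prec Y$ or $X=O_\prec(Y)$ if
$$\|X\|_q\le C\ell^CY\quad\text{for all }2\le q\le cN.$$
Here $\ell$ is the maximum of $\ell(w)$ over the arguments of $X$. The bounds are uniform in indices and in deterministic unit vectors. By the inequalities of Minkowski and Hölder, they can be summed and multiplied.

If $X(w)$ is analytic and $X\prec Y$, then $X[w_1,w_2]\prec Y/s$. This is immediate when $|w_1-w_2|\ge|\operatorname{Im}w_1|/4$. Otherwise it follows from Cauchy's formula on the circle of radius $|\operatorname{Im}w_1|/2$ around $w_1$.

### A.2 Main steps

The first two lemmas are stated in the original units.

**Lemma 1.** *There is a numerical $c_0\in(0,1/2)$ with the following property. Let $\mathcal S=[c_0s,1.8]$ if $st\ge1/c_0$, and $\mathcal S=[0,1.8]$ otherwise. With probability at least $1-Ce^{-cN}$, the spectrum of $K$ lies in $\mathcal S$. The measures $x\mu_i(dx)$ and $\rho$ are supported in $\mathcal S$.*

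In particular, $B_i=1-\int x(x+w)^{-1}\mu_i(dx)$ and $\kappa=w+\frac1n\sum_i\lambda_iB_i$ are analytic off $-\mathcal S$. Call a complex or vector-valued measure *symmetric* if reflection in the real axis conjugates it.

**Lemma 2.** *For every integer $\alpha\ge2$ there is a symmetric measure $\nu$ with $\int\ell^\alpha d|\nu|\le C_\alpha$ and*
$$\int\frac{w}{x+w}\,\nu(dw)=p_t(x)\quad\text{for }x\in\mathcal S\cup\{0\}.$$
*If $\Phi$ is analytic off $-\mathcal S$, and is $O(\operatorname{dist}(w,-\mathcal S)^{2-\alpha})$ near $-\mathcal S$, then*
$$\int\Phi\,d\nu=\oint_{|w|=3}\Phi(w)\frac{(1+w)^t\,dw}{2\pi i\,w}.\tag{12}$$

The main estimate is stated in normalized units.

**Lemma 3.** *i) For deterministic unit vectors $a,b\in\mathbb C^{d+1}$, we have $b^TQa\prec\delta$.*

*ii) There is a numerical $\alpha_0$ with the following property. Let $a_w\nu(dw)$ be any deterministic symmetric vector-valued measure with $\int\ell^{\alpha_0}\|a_w\|\,d|\nu|\le1$. Let*
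$$\xi=\int Q_wa_w\,d\nu,\qquad V=\iint\tau_{12}\,a_1^Ta_2\,d\nu\,d\nu.$$
*Then $\|\xi\|^2-V\prec\delta\sqrt{V/s}+\delta^2/s$.*

Here $\xi$ is real, and
$$V=\int\|\psi(x)\|^2\rho(dx),\qquad\text{where }\psi(x)=\int\frac{a_w}{x+w}\,d\nu\text{ is real.}$$

**Concluding the proof of Theorem 1:** Take $\nu$ from Lemma 2. We choose $\alpha$ as a numerical constant, sufficiently large compared to the finitely many exponents of $\ell$ that occur in this paper. Let
$$a_w=B_w\beta,\qquad r_w=P_w\beta=a_w-Q_wa_w,\qquad \bar r=\int a_w\,d\nu,\qquad r=\int r_w\,d\nu=\bar r-\xi.$$
On $\mathcal S$ we have $\int(x+w)^{-1}d\nu=g_t(x)$. By (6), $R(\theta^t)=\|r\|^2$ on the event of Lemma 1.

In the original units, with $\mu_0$ the point mass at zero, Lemmas 1 and 2 give
$$\bar r_i=\beta_i\int p_t\,d\mu_i,\qquad \psi_i(x)=-\beta_i\int p_t[x,y]\,\mu_i(dy)\quad(x\in\mathcal S).$$
Hence $R^\star(t)=\|\bar r\|^2+V$, and
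$$\|r\|^2-R^\star(t)=-2\bar r^T\xi+(\|\xi\|^2-V).\tag{13}$$

In normalized units, $\|a_w\|^2\prec S:=\sum_{i\ge0}\beta_i^2/(1+\lambda_i)^2$ by (22) below, and $S\le4S_t$. The zeroth coordinate of $\xi$ vanishes, and that of $\bar r$ is $\sigma$. By Lemma 3, the $L^q$ norm of (13) is at most
$$C\big(\epsilon\sqrt{R^\star(t)-\sigma^2}+\epsilon^2\big),\qquad\text{where }\epsilon=\delta\sqrt{S/s}\le4\sqrt q\,\epsilon_t.$$
Markov's inequality proves the theorem. ∎

We also record that $|1-x|\le e^{-x/40}$ on $[0,1.95]$, so that
$$g_t(x)\ge\frac1{40(x+1/t)}\quad\text{on }[0,1.95].\tag{14}$$
It follows that $R^\star(t)-\sigma^2\ge\sigma^2\int g_t^2\,d\rho\ge c\sigma^2h'(1/t)=c\sigma^2D_t/N_t$, as claimed in Section 2.3.

We now collect the tools needed for the three lemmas and then prove them.

### A.3 Gaussian tools

We use three standard facts.

**(G1)** (Hanson–Wright.) For $z\sim\mathcal N(0,I/n)$ and deterministic $A$,
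$$\|z^TAz-\operatorname{tr}A/n\|_q\le C(\sqrt q\|A\|_F+q\|A\|)/n.$$

**(G2)** (Chevet's and Gordon's inequalities [Gor85], with Gaussian concentration.) Let $\Omega$ be standard Gaussian with $k$ columns, and let $A,A'$ be deterministic. Each of the following holds with probability at least $1-e^{-x^2/2}$:
$$\|A\Omega A'\|\le\|A\|_F\|A'\|+\|A\|\|A'\|_F+x\|A\|\|A'\|,\qquad s_{\min}(A\Omega)\ge\|A\|_F-\|A\|(1+\sqrt k+x).$$

**(G3)** [CD05] If $\Omega$ is standard Gaussian of size $l\times k$ with $k\le l/2$, then $\mathbb P(s_{\min}(\Omega)\le x\sqrt l)\le(Cx)^{l/2}$.

**A splitting inequality:** Let $A\succeq0$ have an orthonormal eigenbasis $[O_1,O_2]$, and let $A_2\succ0$ hold the eigenvalues belonging to $O_2$. For every matrix $W$,
$$\|(A+W^TW)^{-1}\|\le\|A_2^{-1}\|+\frac{1+\|WO_2A_2^{-1/2}\|^2}{s_{\min}(WO_1)^2}.\tag{15}$$
Terms belonging to an empty block are omitted. To see this, let $x=O_1x_1+O_2x_2$ satisfy $x^T(A+W^TW)x\le1$. Then $\|x_2\|^2\le\|A_2^{-1}\|$ and
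$$s_{\min}(WO_1)\|x_1\|\le\|Wx\|+\|WO_2A_2^{-1/2}\|\,\|A_2^{1/2}x_2\|.$$
Now apply Cauchy–Schwarz.

**Integration by parts:** Let $\nabla_E$ be the derivative in $Z$ along $E$, extended complex-linearly in $E$. Direct differentiation gives
$$\nabla_EG=-GEF-F^TE^TG,\qquad\nabla_EF=HE^TG-FEF,\qquad\nabla_EH=-HE^TF^T-FEH.$$
With $U=GZB^{-1}=GZ+mF^T$, it also gives
$$\nabla_{fa^T}\,Qb=Ha\,(f^TUb)+Ff\,(a^TJb).\tag{16}$$

All test functions below are $C^1$ and, together with their derivatives, grow polynomially in $Z$. Let $\Xi=FZ-\hat mH$, and let $e_j$ be the standard basis vectors. We have $\sum_j(\nabla_{e_ja^T}F)e_j=n\hat mHa-FF^Ta$. For deterministic $a$ and a vector function $v(Z)$, Gaussian integration by parts therefore yields
$$\mathbb E[v^T\Xi a]=\frac1n\mathbb E\Big[\sum_{j=1}^n(Fe_j)^T\nabla_{e_ja^T}v-v^TFF^Ta\Big].\tag{17}$$
In particular, for a scalar function $\varphi$ and deterministic symmetric $A$,
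$$\mathbb E[\varphi\operatorname{tr}(A\Xi)]=\tfrac1n\mathbb E\big[\nabla_{F^TA}\varphi-\varphi\operatorname{tr}(F^TAF)\big].\tag{18}$$
We also need two algebraic identities:
$$\Xi B=B-P-(\hat m-m)HB,\qquad \tfrac1n\operatorname{tr}(\Xi B)=(m-\hat m)T,\quad\text{where }T=w+\tfrac1n\operatorname{tr}(HB).\tag{19}$$
The second follows from the first, because $\operatorname{tr}(I-P)=n(1-w\hat m)$ and $\operatorname{tr}(I-B)=n(1-wm)$.

**A moment inequality:** Say that $X$ *has the pair* $(Y,E)$ if
$$\mathbb E[X\varphi]=\mathbb E[Y\varphi+\nabla_E\varphi]\quad\text{for all }\varphi.$$
Both $Y$ and $E$ may be random. For even $q$, take $\varphi=\bar X|X|^{q-2}$ and apply Hölder's inequality. This gives
$$\|X\|_q\le\|Y\|_q+\Big(q\,\big\||\nabla_EX|+|\nabla_{\bar E}X|\big\|_{q/2}\Big)^{1/2}.\tag{20}$$
All bounds on $\nabla_EX$ below hold verbatim for $\nabla_{\bar E}X$.

### A.4 Bounds on the resolvents

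The next lemma holds for any $s>0$ after normalizing to $\kappa(s)=1$, with $N=ns$. It uses neither (2) nor the inequality in (11).

**Lemma 4.** *At $w=s$, for $2\le q\le cN$ and real unit vectors $a$,*
$$\|\hat m^{\pm1}\|_q\le2,\quad\|H_{ii}\|_q\le2\pi_i,\quad\|a^THa\|_q\le2,\quad\|a^TZ^TGZa\|_q\le C,\quad\big\|\|H\|\big\|_q\le C/s.$$

*Proof.* With $\hat\Sigma=\Lambda^{1/2}Z^TZ\Lambda^{1/2}$, we have
$$H_w=\Lambda^{1/2}w(\hat\Sigma+w)^{-1}\Lambda^{1/2},\qquad F_sF_s^T=\Lambda^{1/2}\hat\Sigma(\hat\Sigma+s)^{-2}\Lambda^{1/2}\preceq H_s/s.$$

*The first three bounds.* Say that $\varphi\ge0$ has order $j$ if
$$|\nabla_{F^TA}\varphi|\le\frac{2j}s\operatorname{tr}(HA)\,\varphi\quad\text{for all }A\succeq0.$$
Orders add under products. They are preserved by reciprocals and by nonnegative combinations. Since $FF^T\preceq H/s$,
$$|\operatorname{tr}(GF^TAF)|\le\operatorname{tr}G\cdot\operatorname{tr}(HA)/s,\qquad|a^TFF^TAHa|\le a^THa\cdot\operatorname{tr}(HA)/s.$$
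Hence $\hat m$, $a^THa$, and $T$ have order one.

Let $\varphi$ have order $j$, where $4j+6\le N/2$. Apply (18) to $\varphi/T$ with $A=B$. By (19) and $\operatorname{tr}(HB)\le nT$,
$$|\mathbb E[\varphi(1-\hat m)]|\le\frac{2j+3}N\,\mathbb E\varphi.\tag{21}$$
Taking $\varphi=\hat m^{\pm j}$ and inducting on $j$ proves the first bound.

Next, (18) with $A=aa^T$ gives
$$\mathbb E[\varphi(1-a^TPa-\hat m\,a^THa)]\ge-\frac{2j+1}N\,\mathbb E[\varphi\,a^THa].$$
Combining this with (21) for the test function $\varphi\,a^THa$, we obtain
$$\mathbb E[\varphi\,a^TPa]+\tfrac12\mathbb E[\varphi\,a^THa]\le\mathbb E\varphi.$$
For $a=e_i$ with $i\ge1$, we have $P_{ii}=H_{ii}/\lambda_i$, so $\mathbb E[\varphi H_{ii}]\le2\pi_i\mathbb E\varphi$.

Now let $a$ be a top eigenvector of $\mathbb E[\varphi H]$. Its zeroth coordinate vanishes, so $Pa=H\Lambda^+a$, where $\Lambda^+$ is the pseudo-inverse. Thus
$$\mathbb E[\varphi\,a^TPa]=\|\mathbb E[\varphi H]\|\,a^T\Lambda^+a\ge0,$$
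and hence $\|\mathbb E[\varphi H]\|\le2\mathbb E\varphi$. Induction over powers of $H_{ii}$, and over powers of $b^THb$ for any unit $b$, proves the second and third bounds.

*The fourth bound.* Let $\Lambda'=\Lambda-\Lambda aa^T\Lambda/(a^T\Lambda a)$, or $\Lambda'=\Lambda$ if $\Lambda a=0$. Then $0\preceq\Lambda'\preceq\Lambda$ and $\Lambda'a=0$. So $G'=(Z\Lambda'Z^T+s)^{-1}\succeq G$ is independent of $Za$. By interlacing, $\operatorname{tr}G'\le\operatorname{tr}G+1/s$. The bound follows from (G1), applied conditionally on $G'$.

*The fifth bound.* Drop coordinate zero, so that $H=(\Lambda^{-1}+Z^TZ/s)^{-1}$. Let $Z''$ consist of $l=\lfloor N/2\rfloor$ rows of $Z$, and let $H'$ be the same matrix as $H$ formed without those rows. It belongs to the model with $n-l$ examples and penalty $ns/(n-l)$. The fixed point $\kappa^\circ$ of that model solves
$$n-l=N/\kappa^\circ+\sum_i\lambda_i/(\lambda_i+\kappa^\circ),$$
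so $\kappa^\circ\le2$. The second bound, rescaled, gives $\|\operatorname{tr}H'\|_q\le4n$.

Apply (15) with $A=H'^{-1}$ and $W=Z''/\sqrt s$, where $O_1$ holds the top $\min(d,\lfloor l/2\rfloor)$ eigenvectors of $H'$. Then $\|A_2^{-1}\|\le2\operatorname{tr}H'/l$. Conditionally on $H'$, (G3) bounds $s_{\min}(Z''O_1)^{-2}$ by $Cn/l$ in $L^{2q}$. Likewise, (G2) bounds $\|Z''O_2A_2^{-1/2}\|^2$ by $C\operatorname{tr}H'/n$ in $L^{2q}$. Therefore
$$\big\|\|H\|\big\|_q\le C(\|\operatorname{tr}H'\|_q+ns)/l\le C/s.\qquad∎$$

**Complex arguments:** For $x\ge0$, the ratio $|x+w|/(x+s)$ and its reciprocal are at most $C\ell$. The numbers $x+w$ lie in a sector of opening $\phi=|\arg w|$, and $\cos(\phi/2)\ge1/(2\ell)$. Their reciprocals, as well as $1$, $m$, and $\hat m$, lie in the reflected sector. A sum of numbers in such a sector has modulus at least $\cos(\phi/2)$ times the sum of their moduli. Consequently,
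$$m^{\pm1},\ \hat m^{\pm1}\prec1,\qquad m'\prec\frac1s,\qquad B_i,\ \frac1{1+\lambda_i\hat m}\prec\frac1{1+\lambda_i}.\tag{22}$$
In particular, $h\prec1$ and $\tau_{12}\prec1/s$.

The matrices $G_w$ and $F_w$ arise from $G_s$ and $F_s$ by right multiplication with $(K+s)(K+w)^{-1}$. Also $H_w=H_s^{1/2}C_wH_s^{1/2}$ for a matrix with $\|C_w\|\le C\ell^2$. Lemma 4 and $F_sF_s^T\preceq H_s/s$ thus give, for deterministic complex unit vectors,
$$\begin{gathered}\|G\|,\|F\|,\|H\|\prec1/s,\qquad\|Ha\|,\|F^Ta\|,\|Ua\|\prec s^{-1/2},\\ b^THa\prec1,\qquad H_{ii}\prec\pi_i,\qquad\|F^Te_i\|^2\prec\pi_i/s.\end{gathered}\tag{23}$$

**Lemma 5.** *We have $\hat m-m\prec\delta^2$, $\hat h-h\prec\delta^2$, and $\hat\tau_{12}-\tau_{12}\prec\delta^2/s$.*

*Proof. A first estimate.* Let $G^{(i)}$ be the resolvent without column $i$, and let $\zeta_i=z_i^TG^{(i)}z_i$. By the Sherman–Morrison formula, $P_{ii}=1/(1+\lambda_i\zeta_i)$. We have $|\operatorname{tr}G^{(i)}-\operatorname{tr}G|\le1/|\operatorname{Im}w|$ and $\|G^{(i)}\|_F^2\le C\ell^2\operatorname{tr}G_s^{(i)}/s\prec n/s$. So (G1) gives $\zeta_i-\hat m\prec\delta$. Hence
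$$\frac1{1+\lambda_i\hat m}-P_{ii}=\frac{H_{ii}(\zeta_i-\hat m)}{1+\lambda_i\hat m}\prec\omega_i\delta.$$
Sum over $i$, and use (11) and $\operatorname{tr}(I-P)=n(1-w\hat m)$. This shows that $\hat m$ solves (7) at a random point $\hat w$ with $\hat w-w\prec s\delta$.

If $|\hat w-w|\le|\operatorname{Im}w|/2$, uniqueness gives $\hat m=m(\hat w)$, and we use $m'\prec1/s$. Otherwise we use
$$|\hat m-m|\le2(|\hat m|+|m|)\,|\hat w-w|/|\operatorname{Im}w|.$$
Together these give $\hat m-m\prec\delta$.

Let $T_0=w+\frac1n\sum_i\lambda_iB_i^2$. Differentiating (3) gives $1/T_0=-m'/m\prec1/s$. Moreover,
$$T-T_0=\frac1n\sum_iH_{ii}\lambda_iB_i^2(m-\zeta_i)\prec s\delta.$$

*The sharp estimates.* By (18) and (19), $\hat m-m$ has the pair
$$Y=\frac{n^{-2}\operatorname{tr}(F^TBF)-(\hat m-m)(T-T_0)}{T_0},\qquad E=-\frac{F^TB}{n^2T_0}.$$
By (11), (22), and (23), $\sum_i|B_i|\|F^Te_i\|^2\prec n$. Thus $Y\prec\delta^2$ and $\nabla_E\hat m=-\frac2n\operatorname{tr}(GEF)\prec N^{-2}$. Inequality (20) proves the first claim.

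Multiplying the first identity in (19) by $\Lambda$ shows that $\hat h-h$ has the pair
$$Y=n^{-2}\operatorname{tr}(F^T\bar HF)-(\hat m-m)\tfrac1n\operatorname{tr}(H\bar H),\qquad E=-n^{-2}F^T\bar H.$$
Since $\|F\|_F^2\prec n/s$, we again have $Y\prec\delta^2$ and $\nabla_E\hat h=-\frac2n\operatorname{tr}(FEH)\prec N^{-2}$. This proves the second claim. The third is its divided difference. ∎

### A.5 Proof of Lemma 1

By (2) and (G2), $\|K\|\le1.8$ with probability at least $1-e^{-cn}$.

For the lower edge, let $\varepsilon=2^{-12}$ and suppose that $1/t\le\varepsilon s$. For this argument only, rescale so that $\kappa_t=1$, and define $\pi_i,\omega_i$ in these units. Then $ns=N_t$, and (9) gives $\sum_i\pi_i\ge\sum_i\omega_i\ge N_t/2$. Choose a set $\mathcal A$ of features with
$$N_t/16\le\sum_{i\in\mathcal A}\pi_i\le N_t/8.$$
Let $K'$ be formed from the remaining features, and let $\kappa^\circ$ be their fixed point at $w=\varepsilon s$. By (10), $\kappa^\circ\le2$. We also have $\kappa^\circ\ge1/2$, because $\lambda_i/(\lambda_i+1/2)\ge\pi_i+\omega_i/2$ implies
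$$2nw+\sum_{i\notin\mathcal A}\frac{\lambda_i}{\lambda_i+1/2}\ge n+\frac12\sum_i\omega_i-\frac32\sum_{i\in\mathcal A}\pi_i>n.$$

Lemma 4 and Markov's inequality now give $\operatorname{tr}(K'+w)^{-1}\le8n$ with probability at least $1-Ce^{-cN}$. On this event, at most $16\varepsilon N_t$ eigenvalues of $K'$ are below $w$. Let $O_1$ hold their eigenvectors. The remaining block satisfies $\|A_2^{-1}\|\le1/w$ and $\operatorname{tr}A_2^{-1}\le16n$.

Let $W$ have the rows $\sqrt{\pi_i}z_i^T$, $i\in\mathcal A$. It is independent of $K'$, and $K\succeq K'+W^TW$. By (G2) with $x=\sqrt{N_t}/16$, with probability at least $1-2e^{-cN}$,
$$s_{\min}(WO_1)\ge\sqrt s/16,\qquad\|WO_2A_2^{-1/2}\|\le C.$$
Inequality (15) gives $\|K^{-1}\|\le C/s$. This proves the first claim.

Repeating each feature $j$ times and replacing $n$ by $jn$ preserves (2) and $\mathcal S$, and multiplies $N$ by $j$. Letting $j\to\infty$ shows that $\mu$ is supported in $\mathcal S$. The second claim follows from (8). ∎

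### A.6 Proof of Lemma 2

We first construct a smooth, real, compactly supported function $p$ that equals $p_t$ near $\mathcal S$, has $p(0)=1$, and obeys
$$s^j|p^{(j)}(x)|\le C_{j,l}(1+|x|/s)^{-l}\quad\text{for all }j,l.$$
Cut off $p_t$ smoothly between $1.9$ and $1.95$. If $st<1/c_0$, also cut it off between $-s$ and $-s/2$. If $st\ge1/c_0$, cut it off between $c_0s/4$ and $c_0s/2$ instead. In this second case, add a bump that is supported in $|x|\le c_0s/4$ and equals one near zero. The derivative bounds follow from $st\ge1$, $s<3$, and
$$|p_t^{(j)}(x)|\le C_jt^je^{-tx/40}\ \text{ on }[0,1.95],\qquad|p_t^{(j)}(x)|\le t^je^{st}\ \text{ on }[-s,0].$$

Let $\vartheta$ be a fixed even bump, supported in $[-1,1]$ and equal to one near zero. Set
$$\tilde p(x+iy)=\vartheta(y/s)\sum_{j=0}^{\alpha+1}p^{(j)}(x)\frac{(iy)^j}{j!},\qquad\nu(dw)=\frac{(\bar\partial\tilde p)(-w)}{\pi w}\,d^2w.$$
Then $|\bar\partial\tilde p|\le C_{\alpha,l}\,s^{-1}|y/s|^{\alpha+1}(1+|x|/s)^{-l}$ for $|y|\le s$, and $\bar\partial\tilde p$ vanishes elsewhere. This gives $\int\ell^\alpha d|\nu|\le C_\alpha$. The Cauchy–Pompeiu formula gives $\int w(x+w)^{-1}d\nu=p(x)$.

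For (12), consider the function $(\tilde p(-w)-(1+w)^t)\Phi(w)/w$. Near $-\mathcal S$, its first factor vanishes to order $\alpha+2$ in $\operatorname{Im}w$. If $0\notin\mathcal S$, the function is analytic near zero. It therefore extends to a $C^1$ function on the plane, and Stokes' theorem on a large disc gives (12). ∎

### A.7 Proof of Lemma 3

Let $\Delta=(\hat m-m)H-FF^T/n$. Since $Q=\Xi+(\hat m-m)H$, identity (17) becomes
$$\mathbb E[v^TQa]=\mathbb E\Big[\frac1n\sum_j(Fe_j)^T\nabla_{e_ja^T}v+v^T\Delta a\Big].\tag{24}$$
By Lemma 5 and (23), $b^T\Delta a\prec\delta^2$ and $\|\Delta a\|\prec\delta^2/\sqrt s$ for unit vectors.

**Linear forms:** Taking $v=\varphi b$ shows that $X=b^TQa$ has the pair
$$\big(b^T\Delta a,\ F^Tba^T/n\big).\tag{25}$$
Let $x_q<\infty$ be the supremum of $\|b^TQa\|_q$ over unit vectors. By (16), (23), and $J=I-Q$,
$$\|\nabla_EX\|_{q/2}\le C\ell^C(1+x_q)/N.$$
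Thus (20) gives $x_q\le C\ell^C(\delta^2+\delta\sqrt{1+x_q})$. Since $\delta\le1$, this proves i).

Part i), (16), and (23) also show that, for deterministic unit $a,b$,
$$\sup_{\|f\|\le1}\|\nabla_{fa^T}Qb\|\prec1/s.\tag{26}$$

**Norms:** Let $\varepsilon=\delta/\sqrt s$ and $X=\|\xi\|^2-V$. Apply (24) with $v=\varphi\xi$, use (16), and integrate. This shows that $X$ has the pair $(Y_1+Y_2+Y_3,E)$, where
$$E=\frac1n\int F_w^T\xi\,a_w^T\,d\nu,\qquad Y_1=\xi^T\!\int\Delta_wa_w\,d\nu,$$
$$Y_2=\iint\Big[\frac1n(F_1U_2a_2)^TH_2a_1+(\hat\tau_{12}-\tau_{12})\,a_1^TJ_2a_2\Big]d\nu\,d\nu,$$
$$Y_3=-\int b_w^TQ_wa_w\,d\nu,\qquad b_w=\int\tau_{ww'}\,a_{w'}\,\nu(dw')=\int\frac{\psi(x)}{x+w}\,\rho(dx).$$

We have $|Y_1|\le\|\xi\|W_1$ with $W_1\prec\delta\varepsilon$. By (23), Lemma 5, and part i), $Y_2\prec\varepsilon^2$. The vector $b_w$ is deterministic, and Cauchy–Schwarz gives $\|b_w\|^2\le V\tau_{w\bar w}\prec V/s$. Hence $Y_3\prec\varepsilon\sqrt V$ by part i). Finally, (26) gives
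$$|\nabla_EX|=2|\xi^T\nabla_E\xi|\le\|\xi\|^2W_2,\qquad W_2\prec\frac1{ns^2}=\frac{\varepsilon^2}q.$$
Insert these bounds into (20), and use $\big\|\|\xi\|^2\big\|_q\le V+\|X\|_q$. We obtain
$$\|X\|_q\le C\Big(\varepsilon^2+\varepsilon\sqrt{V+\|X\|_q}\Big),$$
which implies ii). ∎

## B Proof of Corollary 1

Let $\gamma=d_{\rm eff}/n$. Condition (2) holds because $\operatorname{tr}\Lambda\le d_{\rm eff}$. Equation (3) gives $1/t\le s\le\kappa_t\le9/(8t)$ and $N_t\ge8n/9$. Thus $S_t\le\sigma^2+2b_t$, and $\mathcal S=[0,1.8]$ contains all $\lambda_i$.

In normalized units, $s\asymp1$ and $\sum_i\pi_i\le n\gamma$. Hence $h\prec\gamma$ and $\tau_{12}\prec\gamma$. Define
$$B_i^0=\frac w{\lambda_i+w},\qquad h^0=\frac1n\sum_i\lambda_iB_i^0,\qquad\tau_{12}^0=h^0[w_1,w_2].$$
Then
$$B_i-B_i^0=\frac{\lambda_ih}{(\lambda_i+\kappa)(\lambda_i+w)}\prec\gamma\omega_i,$$
so $h-h^0\prec\gamma^2$ and $\tau_{12}-\tau_{12}^0\prec\gamma^2$. By Lemma 2,
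$$R^\star(t)=\iint(1+\tau_{12})A_{12}\,d\nu\,d\nu,\qquad\bar R(t)=\iint\Big[\sigma^2(1+\tau^0_{12})+\sum_{i\ge1}\beta_i^2B_i^0(w_1)B_i^0(w_2)\Big]d\nu\,d\nu.$$
It follows that $|R^\star-\bar R|\le C(\gamma b_t+\gamma^2\sigma^2)$. Combine this with Theorem 1 and
$$\epsilon_t\sqrt{q(R^\star-\sigma^2)}\le\epsilon_t\sqrt{q(\bar R-\sigma^2)}+q\epsilon_t^2+|R^\star-\bar R|.\qquad∎$$

## C Proof of Theorem 2

We find a pair $(Y,E)$ for $X=\|r\|^2-R^\star(t)$ in which $Y$ is negligible and $\nabla_EX$ is nearly constant.

We work in normalized units, with $a_w=B_w\beta$. Only moments of bounded order are needed, so from now on $\prec$ refers to those, and $\delta\asymp N^{-1/2}$. Let
$$D=\sum_i\pi_i^2,\qquad\chi^2=\frac{D+1}N,\qquad S_0=S-\sigma^2,\qquad M^2=S_0+S\chi^2,\qquad\epsilon=\delta\sqrt{S/s}.$$
By (10), $\epsilon\asymp\epsilon_t$, $M\asymp M_t$, and $\sum_i\pi_i^4\asymp\tilde D_t$. By (11), $N\le n-D\le5N$. Hence
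$$\delta/\sqrt s\lesssim\chi\lesssim s^{-1/2},\qquad S_0/s\lesssim M^2,\qquad\delta M\lesssim\epsilon\lesssim M.\tag{27}$$
Moreover, $\tau_{12}\prec\int(x+s)^{-2}d\rho=D/(n-D)\le\chi^2$.

**Lemma 6.** *For deterministic unit vectors $a,b$, we have $\|Qa\|\prec\chi$ and*
$$(J_1a)^TJ_2b=k_{12}\,a^Tb+O_\prec(\delta/s),\tag{28}$$
$$\tfrac1n\operatorname{tr}(H_1H_2)=\kappa(w_1)\kappa(w_2)\tau_{12}+O_\prec(\delta\chi^2),\tag{29}$$
$$(Q_1a)^TH_uQ_2b=\tau_{1u}\tau_{2u}\,a^T\bar H_ub+\Theta_{u12}\,a^Tb+O_\prec(\delta\chi s^{-3/2}).\tag{30}$$

We prove the lemma at the end of this appendix.

**A pair for the risk:** Start from (13) and the pair constructed in Appendix A.7. The terms $-2\bar r^T\xi$ and $Y_3$ add up to
$$-\int(2\bar r+b_w)^TQ_wa_w\,d\nu,\qquad\text{with }\|2\bar r+b_w\|\prec\sqrt S/s.$$
Apply (25) to this integral. Its remainder is $O_\prec(\epsilon^2)$, and so are $Y_1$ and $Y_2$. Thus $X$ has a pair $(Y,E)$ with
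$$Y\prec\epsilon^2,\qquad E=-\frac1n\iint F_1^Tf\,a_1^T\,d\nu\,d\nu,\qquad f=r_2+k_{12}a_2.$$
Now use (16), together with $F_1U_3a_3=\partial_{13}r_u$ and $F_3F_1^T=\partial_{13}H_u$. This gives
$$\Gamma:=\nabla_EX=\frac2n\int\Big[(r_4^TH_3a_1)\,\partial_{13}\{f^Tr_u\}+(a_1^Tr_3)\,\partial_{13}\{r_4^TH_uf\}\Big]d\nu^{\otimes4}.$$

**Concentration of $\Gamma$:** We use $r_w=J_wa_w$, $H=J\bar H$, and $\|\bar H_ua_w\|\prec\sqrt{S_0}$. We also use the expansion
$$r_4^TH_ur_2=a_4^TH_ur_2+r_4^TH_ua_2-a_4^TH_ua_2+(Q_4a_4)^TH_uQ_2a_2.$$
Lemmas 3 and 6 and (27) then give the following bounds, in the sense of $\prec$.

| Factor | Deterministic value | Size of value | Error |
|---|---|---|---|
| $r_4^TH_3a_1$ | $k_{34}L_{134}$ | $M^2$ | $\delta S/s$ |
| $f^Tr_u-(1+k_{12})\sigma^2$ | $(k_{2u}+k_{12})A_{2u}-(1+k_{12})\sigma^2$ | $M^2$ | $\delta S/s$ |
| $a_1^Tr_3$ | $A_{13}$ | $S$ | $\delta S$ |
| $r_4^TH_uf$ | $k_{4u}(k_{2u}+k_{12})L_{24u}+A_{24}\Theta_{u24}$ | $M^2/s$ | $\epsilon M/s$ |

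The operator $\partial_{13}$ annihilates the term subtracted in the second row, and it costs a factor $1/s$. The deterministic values combine to $\Psi$. In each variable, $\Psi$ is analytic off $-\mathcal S$ and grows at most like a fixed inverse power of the distance to $-\mathcal S$. By (12), $\frac2n\int\Psi\,d\nu^{\otimes4}$ therefore equals $v_t^2$ as defined in (5). Since $S/(ns^2)\asymp\epsilon^2$, we conclude that
$$\mathbb E|\Gamma-v_t^2|\le C\epsilon^2(\delta M^2+\epsilon^2+\epsilon M)\le C\epsilon^3M,\qquad|v_t^2|\le C\epsilon^2M^2.\tag{31}$$

**Normal approximation:** Stein's bound [NP12, Ch. 3] states that
$$d_{\rm TV}(W,\mathcal N(0,1))\le\sup_\phi|\mathbb E[\phi'(W)-W\phi(W)]|,$$
where the supremum is over $C^1$ functions with $|\phi|\le\sqrt{\pi/2}$ and $|\phi'|\le2$. For $W=X/v_t$, the pair $(Y,E)$ bounds the supremum by
$$2\,\mathbb E|\Gamma-v_t^2|/v_t^2+2\,\mathbb E|Y|/v_t\le C\epsilon^3M/v_t^2.$$
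The variables $\|r\|^2$ and $R(\theta^t)$ differ with probability at most $Ce^{-cN}\le C\delta\le C\epsilon^3M/v_t^2$. This proves the bound in total variation.

**Lower bound on the variance:** Taking $\varphi=X$ gives $\mathbb EX^2=\mathbb E[YX]+\mathbb E\Gamma$. Since $R^\star-\sigma^2\le CM^2$, Appendix A.2 gives $\|X\|_2\le C\epsilon M$. By (31),
$$v_t^2\ge\mathbb EX^2-C\epsilon^3M.$$
Let $\bar F=\int F_w\,d\nu$. Conditionally on $z_1,\dots,z_d$, the variable $X$ is a quadratic polynomial in $z_0$ with quadratic part $\sigma^2\|\bar Fz_0\|^2$. Its conditional variance is thus at least $2\sigma^4n^{-2}\|\bar F\bar F^T\|_F^2$. On the event $\mathcal G$ of Lemma 1, inequality (14) gives $\bar F\bar F^T\succeq cF_sF_s^T$. It remains to show that
$$\mathbb E\big[1_{\mathcal G}\|F_sF_s^T\|_F^2\big]\ge cs^{-3}\sum_i\pi_i^4.\tag{32}$$

We need our estimates at the real point $s$. If $\Phi$ is analytic off $(-\infty,0]$ and $\Phi\prec y$, then $\Phi(s)\prec y$ and $\Phi'(s)\prec y/s$. To see this, apply Cauchy's formula on $|w-s|=s/2$ to $\Phi(w)(1-4(w-s)^2/s^2)^j$. For a large numerical $j$, the second factor cancels the power of $\ell$.

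Let $\gamma_0=D/n$, so that $s\le1-\gamma_0\le5s$.

*Case $\gamma_0\le3/4$.* Here $s\ge1/20$. At $w=s$,
$$(FF^T)_{ii}\ge(FZ)_{ii}^2/\|z_i\|^2\ge\pi_i^2\min(1,\zeta_i)^2/\|z_i\|^2.$$
We have $\zeta_i-\hat m\prec\delta$ and $1/\hat m\prec1$. So, with probability at least $1/2$, the event $\mathcal G$ holds and the right-hand side is at least $c\pi_i^2$. Squaring, taking expectations, and summing over $i$ gives (32).

*Case $\gamma_0>3/4$.* We have
$$\tau_{12}=\frac\gamma{1-\gamma},\qquad\gamma=\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i+\kappa(w_1))(\lambda_i+\kappa(w_2))},\qquad\kappa'(s)=\frac1{1-\gamma_0}.$$
Differentiate (29) once in each argument at $(s,s)$. With $x=\sum_i\pi_i\omega_i/(n-D)$, this gives
$$\frac1n\|F_sF_s^T\|_F^2=\frac{\gamma_0-2x+2x^2}{(1-\gamma_0)^3}+\frac{\sum_i\omega_i^2}{n(1-\gamma_0)^4}+O_\prec(\delta/s^3).$$
The first numerator is at least $\gamma_0-1/2>1/4$. For $N\ge C$, it follows that $\mathcal G$ and $\|F_sF_s^T\|_F^2\ge cn/s^3$ hold together with probability at least $1/2$. Since $\sum_i\pi_i^4\le n$, this proves (32) and the theorem. ∎

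### C.1 Proof of Lemma 6

The real and imaginary parts of $Q_wa$ have the form in Lemma 3 ii), with measures supported on $\{w,\bar w\}$. That lemma gives $\|Qa\|^2\prec\chi^2+\delta^2/s\lesssim\chi^2$. By polarization, it also gives
$$(Q_1a)^TQ_2b-\tau_{12}\,a^Tb\prec\delta/s.$$
Together with Lemma 3 i), this proves (28).

Apply (28) to the columns $He_i=\lambda_iB_iJe_i$ and sum over $i$. This proves (29), because $k_{12}\frac1n\operatorname{tr}(\bar H_1\bar H_2)=\kappa(w_1)\kappa(w_2)\tau_{12}$.

For (30), let $X'=(Q_1a)^TH_uQ_2b$ and apply (24) with $v=\varphi H_uQ_2b$. Then $X'$ has the pair $(Y,E)$ with $E=\frac1nF_1^TH_uQ_2b\,a^T$ and
$$Y=-\hat\tau_{1u}\,a^TH_uQ_2b+\tfrac1n\operatorname{tr}(F_1^TH_uF_2)\,a^TJ_2b+Y',$$
$$Y'=(Q_2b)^TH_u\Delta_1a-\tfrac1n(Q_2b)^TF_uF_1^TH_ua+\tfrac1n(F_1U_2b)^TH_uH_2a.$$
By (23), $Y'\prec\delta^2\chi s^{-3/2}+\delta^2s^{-2}$. By (28) and Lemma 3 i),
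$$a^TH_uQ_2b=-\tau_{2u}\,a^T\bar H_ub+O_\prec(\delta/s).$$
The divided difference of (29) gives
$$\tfrac1n\operatorname{tr}(F_1^TH_uF_2)=\Theta_{u12}+O_\prec(\delta\chi^2/s),\qquad\Theta_{u12}\prec\chi^2/s.$$
With Lemma 5 and (27), these estimates show that $Y$ equals the deterministic part of (30) up to $O_\prec(\delta\chi s^{-3/2})$.

Finally, $E=f'a^T$ for a vector with $\|f'\|\prec\chi/(ns^2)$. By (26), (23), and the formula for $\nabla_EH$, each of the three terms in the product rule for $\nabla_EX'$ is
$$O_\prec\big(\chi^2/(ns^4)\big)=O_\prec(\delta^2\chi^2s^{-3}).$$
Applying (20) to $X'$ minus its deterministic part proves (30). ∎
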